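# A SECOND-MOMENT PROOF OF WEAK CONVERGENCE FOR A LOCATION-SCALE CONDITIONAL QUANTILE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Fang, Li, and Yan (2021) estimate conditional quantiles in a nonparametric location-scale model by combining two kernel regressions with the sample quantiles of the residuals. Their main theorem gives a Gaussian process limit at a fixed interior point, over a compact range of quantile levels. We give an elementary proof that covers their full range of bandwidths and needs only four error moments. We retain their smoothness conditions and make explicit the regularity of the design that they leave unstated: the covariate density is Lipschitz on finitely many compact intervals and differentiable at the point of interest. One covariance calculation replaces the empirical process theory. The same lemmas also prove their residual bootstrap theorem.

## 1. INTRODUCTION

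Location-scale models describe a whole family of conditional quantile curves through two regression functions and one univariate distribution. Suppose that

$$Y_i=m_0(X_i)+\sigma_0(X_i)\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\epsilon_i$ is independent of $X_i$ and has mean zero, variance one, distribution function $F$, and quantile function $Q$. The conditional $\tau$th quantile is then

$$q_\tau(x)=m_0(x)+\sigma_0(x)Q(\tau). \tag{2}$$

Fang, Li, and Yan (2021), henceforth FLY, estimate the three unknowns in (2) separately. Their Theorem 3.1 establishes weak convergence of the resulting process in $\tau$, and their Theorem 4.1 justifies a residual bootstrap. As they observe, the first result reduces to a bivariate central limit theorem once the residual quantiles are known to satisfy

$$\sup_\tau|\hat Q(\tau)-Q(\tau)|=o_p(n^{-2/5}). \tag{3}$$

The difficulty is in (3). The residuals are dependent, and a typical residual misses its error by much more than $n^{-2/5}$.

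Earlier work treats this dependence with empirical process theory. FLY obtain (3) by referring to an adaptation of the proof of Akritas and Van Keilegom (2001), followed by the functional delta method. Their supporting lemmas give uniform rates for the kernel estimators, for their derivatives, and for Hölder quotients of those derivatives, together with a bracketing bound. Müller, Schick, and Wefelmeyer (2009), Neumeyer and Van Keilegom (2010), and Chown (2016) likewise place the estimation error, or an approximation to it, in a smoothness class of controlled entropy. For a smoothed estimator in the homoskedastic model, Müller, Schick, and Wefelmeyer (2018) use exponential inequalities for degenerate U-statistics. All of these arguments aim at a root-$n$ expansion, which is more than (3) requires.

We prove (3) by applying Chebyshev's inequality on a grid. A residual lies below $s$ when its error lies below a random threshold. Deleting observation $j$ moves the threshold of observation $i$ by roughly a kernel weight $p_{ij}$. The covariance of two centered indicators is governed by the event that each deletion flips the other indicator. This event confines two independent errors to intervals of length $O(p_{ij})$, so its probability is $O(p_{ij}^2)$. The resulting variance is small enough to be summed over the grid. No entropy bound, chaining, derivative estimate, uniform rate for the fitted curves, or functional delta method is needed. Beyond elementary probability, the proof uses only Hoeffding's inequality and the Lindeberg–Feller theorem.

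Several ingredients are borrowed. Leave-one-out arguments as a substitute for sample splitting appear in Schick (1987) and Forrester et al. (2003). Our identity (A.7) is the "double centering" used by Chen, Syrgkanis, and Austern (2022), whose argument is the closest to ours. They follow it with the Cauchy–Schwarz inequality, which here would give $O(p_{ij})$, too large to sum over the grid. The step that we add is the bound $O(p_{ij}^2)$ for indicators. The expansion of the variance estimator is of the kind given by Fan and Yao (1998), and the passage from a grid to an interval is the Glivenko–Cantelli device. Treating the bootstrap through convergence of the resampling law and its moments follows Bickel and Freedman (1981).

Section 2 defines the estimator. Sections 3 and 4 state the two theorems, and Section 5 offers closing comments. The Appendix contains all proofs and uses no result of FLY.

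## 2. METHODOLOGY

For a kernel $K$ and a pair of bandwidths $(\lambda_1,\lambda_2)$, define the weights

$$w_{kj}(z)=\frac{K((X_j-z)/\lambda_k)}{\sum_l K((X_l-z)/\lambda_k)},\qquad k=1,2,$$

and the estimators

$$\hat m_{\lambda_1}(z)=\sum_j w_{1j}(z)Y_j,\qquad \hat\sigma^2_{\lambda_2}(z)=\sum_j w_{2j}(z)\{Y_j-\hat m_{\lambda_1}(X_j)\}^2. \tag{4}$$

Any ratio with a zero denominator may be given an arbitrary value. Fix an interior point $x$ of the support $\mathcal X$ of $X_i$, and fix $\mathcal T=[\underline\tau,\bar\tau]\subset(0,1)$. The estimator of FLY applies (4) with two pairs, $(b_1,b_2)$ and $(h_1,h_2)$.

**Step 1.** Form the residuals $\hat\epsilon_i=\{Y_i-\hat m_{b_1}(X_i)\}/\hat\sigma_{b_2}(X_i)$. Let $I$ be the set of indices for which $X_i$ is at distance at least $2\max(h_1,h_2)$ from the boundary of $\mathcal X$, and let $N=|I|$. Put

$$\hat F(s)=\frac1N\sum_{i\in I}\mathbf 1(\hat\epsilon_i\le s),$$

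and let $\hat Q(\tau)$ be any minimizer of $|\hat F(s)-\tau|$ over $s$.

**Step 2.** Set $\hat q_\tau(x)=\hat m_{h_1}(x)+\hat\sigma_{h_2}(x)\hat Q(\tau)$.

## 3. ASYMPTOTIC THEORY

The conditions are numbered to match those of FLY. Dots denote derivatives.

**Assumption 3.1.** The pairs $(X_i,\epsilon_i)$ are i.i.d., $\epsilon_i$ is independent of $X_i$, $E\epsilon_i=0$, and $E\epsilon_i^2=1$. The set $\mathcal X$ is a finite union of nondegenerate compact intervals.

**Assumption 3.2.** $K$ is a bounded symmetric density that vanishes outside $[-1,1]$.

**Assumption 3.3.** The functions $m_0$ and $\sigma_0$ have bounded continuous second derivatives on the interior of $\mathcal X$. The density $f$ of $X_i$ is Lipschitz on $\mathcal X$ and differentiable at $x$. Both $\sigma_0$ and $f$ are bounded away from zero on $\mathcal X$.

**Assumption 3.4.** $E\epsilon^4<\infty$. The error has a bounded density $f_\epsilon$, which is positive and Lipschitz on an open interval containing $[Q(\underline\tau),Q(\bar\tau)]$.

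**Assumption 3.5.** For $k=1,2$ and positive constants $c_k,c_k'$: (i) $h_k=c_kn^{-1/5}$; (ii) $b_k=c_k'n^{-\beta}$, where $1/5<\beta<1/3$.

Two points are made explicit here. First, we read the union of intervals in FLY as finite. Second, their printed Assumption 3.3 lists no smoothness condition on $f$, although their discussion says that it imposes one and their bias formula contains $\dot f$. Our condition is weaker than the bounded second derivative that underlies the $O(h^2)$ density bias in their Lemma A.1(ii).

Everything else above follows from their stated assumptions. We do not need their smoothness of $K$, their moment of order greater than four, or their other global conditions on $f_\epsilon$.

Write $c=h_1/h_2$, $\mu_2=\int u^2K(u)du$, $\nu_0=\int K^2(u)du$, and $\nu(c)=\int K(u)K(cu)du$. Define

$$\mathcal Bg=\mu_2\left\{\frac{\dot g(x)\dot f(x)}{f(x)}+\frac{\ddot g(x)}2\right\},\qquad D_1(x)=\mathcal Bm_0,\qquad D_{2,\tau}(x)=\frac{Q(\tau)\,\mathcal B\sigma_0^2}{2\sigma_0(x)}.$$

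**THEOREM 3.1** (FLY, Theorem 3.1). *Let Assumptions 3.1–3.5 hold. Then the process*

$$\sqrt{nh_1}\,\{\hat q_\tau(x)-q_\tau(x)-h_1^2D_1(x)-h_2^2D_{2,\tau}(x)\}$$

*converges weakly in $\ell^\infty(\mathcal T)$ to a centered Gaussian process whose covariance at $(\tau_1,\tau_2)$ is*

$$\frac{\sigma_0^2(x)}{f(x)}\left\{\nu_0+\frac{c\nu_0}{4}(E\epsilon^4-1)Q(\tau_1)Q(\tau_2)+\frac{c\,\nu(c)}2E\epsilon^3\,[Q(\tau_1)+Q(\tau_2)]\right\}. \tag{5}$$

**Remark 3.1.** A single rate organizes the proof. With $b=n^{-\beta}$, Lemma A.4 shows that the dependent part of the residual distribution function has second moment $O(b/n)$ at each point. On a grid of mesh $\rho$, its maximum is therefore $O_p(\sqrt{b/(n\rho)})$, while interpolation costs $O(\rho)$. These balance at $\rho=(b/n)^{1/3}$, which is $o(n^{-2/5})$ exactly when $\beta>1/5$.

**Remark 3.2.** The rate $\rho$ is slower than the rate $n^{-1/2}+b^2$ stated for $\hat Q$ in FLY's auxiliary Proposition B.1. We do not reprove that sharper rate, which neither theorem needs.

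## 4. BOOTSTRAP INFERENCE

Draw $\epsilon_1^*,\dots,\epsilon_n^*$ with replacement from $\hat\epsilon_1,\dots,\hat\epsilon_n$. The residuals may be used as they are, or first standardized to have mean zero and variance one. Put $Y_j^*=\hat m_{h_1}(X_j)+\hat\sigma_{h_2}(X_j)\epsilon_j^*$. Apply (4) to these responses with bandwidths $(h_1^*,h_2^*)$ to obtain $\hat m^*$ and $\hat\sigma^*$, and let $\hat q_\tau^*(x)=\hat m^*(x)+\hat\sigma^*(x)\hat Q(\tau)$. Define

$$T_n=\sqrt{nh_1}\,\sup_{\tau\in\mathcal T}|\hat q_\tau(x)-q_\tau(x)|,\qquad T_n^*=\sqrt{nh_1^*}\,\sup_{\tau\in\mathcal T}|\hat q^*_\tau(x)-\hat q_\tau(x)|.$$

Let $P^*$ and $E^*$ denote probability and expectation given the data.

**Assumption 4.1.** For $k=1,2$, $h_k=c_kn^{-\gamma}$ and $h_k^*=c_kn^{-\tilde\gamma}$, where $c_k>0$ and $1/5<\gamma<\tilde\gamma<1/3$.

**THEOREM 4.1** (FLY, Theorem 4.1). *Let Assumptions 3.1–3.4, 3.5(ii), and 4.1 hold. Then*

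$$\sup_{t\in\mathbf R}|P^*(T_n^*\le t)-P(T_n\le t)|=o_p(1).$$

**Remark 4.1.** As a function of the responses, $\hat m(x)$ is linear and $\hat\sigma(x)$ is a seminorm. The triangle inequality therefore compares the bootstrap sample directly with a sample from model (1), and no separate bootstrap expansion is needed.

## 5. CONCLUSION

The limit theory for the local constant estimator of FLY requires only that the residual quantiles converge faster than the kernel regressions. A covariance bound for pairs of indicators delivers this for every first-step bandwidth that they allow, with four error moments. We have not treated their local linear extension.

## APPENDIX

Throughout, Assumptions 3.1–3.4 and 3.5(ii) hold and $n$ is large. Constants $C$ do not depend on $n$, on indices, or on evaluation points. We write $\sigma_j=\sigma_0(X_j)$, and $\|\cdot\|_p$ is the $L^p$ norm. Theorem 3.1 uses Lemmas A.1–A.4. Lemma A.5 serves only the bootstrap.

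### A. Some Useful Lemmas

Lemmas A.1–A.3 apply to any pair $(\lambda_1,\lambda_2)$ of fixed positive multiples of $\lambda=n^{-\kappa}$, where $1/5\le\kappa<1/3$. Put $r=(n\lambda)^{-1/2}$ and $\eta_n=(\log n/n)^{1/2}$, so that

$$\lambda^2\le r\le\lambda,\qquad \eta_n=o(r).$$

Let $\bar\lambda=\max(\lambda_1,\lambda_2)$. The letter $z$ ranges over $\{x,X_1,\dots,X_n\}$, and $z$ is called *inner* if $[z-\bar\lambda,z+\bar\lambda]\subset\mathcal X$.

We use the inequality of Hoeffding (1963): an average of $n$ independent variables, each confined to an interval of length $L$, differs from its mean by more than $t$ with probability at most $2\exp(-2nt^2/L^2)$.

**LEMMA A.1.** *Let $\phi$ be bounded and measurable with compact support, and let $g$ be $m_0$ or $\sigma_0^2$. Almost surely, the following hold for large $n$, uniformly in $z$ and for $k=1,2$.*

*(i) $n^{-1}\sum_j\phi((X_j-z)/\lambda_k)=\lambda_k\int\phi(u)f(z+\lambda_ku)du+O(\eta_n)$.*

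*(ii) $\max_jw_{kj}(z)\le Cr^2$. At most $Cn\lambda$ design points lie within $\bar\lambda$ of $z$, and at most $Cn\lambda$ design points are not inner.*

*(iii) The quantity $S_kg(z)=\sum_jw_{kj}(z)g(X_j)-g(z)$ is $O(\lambda)$. It is $O(\lambda^2+\eta_n)$ for inner $z$, and $S_kg(x)=\lambda_k^2\mathcal Bg+o(r)$.*

**Proof.** (i) Apply Hoeffding's inequality with $t=2L\eta_n$. When $z=X_i$, first condition on $X_i$ and remove the $i$th summand, at a cost of $O(1/n)$. A union bound over $z$ and the Borel–Cantelli lemma give the claim.

(ii) One of $[z-\lambda_k,z]$ and $[z,z+\lambda_k]$ lies in $\mathcal X$. Hence (i) with $\phi=K$ bounds the denominator of $w_{kj}(z)$ below by $n\lambda/C$. Taking $\phi=\mathbf 1_{[-1,1]}$ gives the first count. The second follows because the points that are not inner lie in a fixed number of intervals of length $\bar\lambda$.

(iii) The first bound holds because $g$ is Lipschitz on each component of $\mathcal X$. For inner $z$, let $M_l=\sum_jw_{kj}(z)(X_j-z)^l$. Part (i) and $\int uK(u)du=0$ give

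$$M_1=\frac{\lambda_k\int uK(u)\{f(z+\lambda_ku)-f(z)\}du+O(\eta_n)}{f(z)+o(1)}=O(\lambda^2+\eta_n),$$

and $S_kg(z)=\dot g(z)M_1+O(\lambda^2)$. At $z=x$, the same display gives $M_1=\lambda_k^2\mu_2\dot f(x)/f(x)+o(r)$, and (i) gives $M_2=\lambda_k^2\mu_2+o(\lambda^2)$. Substitute these in $S_kg(x)=\dot g(x)M_1+\ddot g(x)M_2/2+o(\lambda^2)$. □

Only finitely many functions $\phi$ and bandwidth sequences will be used. Also, $N/n\to1$ almost surely by the strong law. *From now on, we condition on a design sequence for which these conclusions hold.* The weights and the set $I$ are then nonrandom. The limits below do not depend on the design, so they hold unconditionally by dominated convergence.

**LEMMA A.2.** *There are nonrandom $B_1(z)$ and $B_2(z)$ such that*

$$\begin{aligned}\hat m_{\lambda_1}(z)-m_0(z)&=B_1(z)+\sum_jw_{1j}(z)\sigma_j\epsilon_j,\\ \hat\sigma^2_{\lambda_2}(z)-\sigma_0^2(z)&=B_2(z)+\sum_jw_{2j}(z)\sigma_j^2(\epsilon_j^2-1)+R(z),\end{aligned}$$

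*with $ER(z)^2\le C\lambda/n$. The terms $B_1$ and $B_2$ satisfy the conclusions of Lemma A.1(iii) for $S_1m_0$ and $S_2\sigma_0^2$, respectively. In particular, for inner $z$,*

$$\|\hat m_{\lambda_1}(z)-m_0(z)\|_2+\|\hat\sigma_{\lambda_2}(z)-\sigma_0(z)\|_2\le Cr. \tag{A.1}$$

*The only properties of the error law used here are mean zero, variance one, and a bound on the fourth moment.*

**Proof.** The first line is an identity with $B_1=S_1m_0$. Let $L_j=\sum_lw_{1l}(X_j)\sigma_l\epsilon_l$. Squaring $Y_j-\hat m_{\lambda_1}(X_j)=\sigma_j\epsilon_j-B_1(X_j)-L_j$ gives the second line, with

$$\begin{aligned}B_2(z)&=S_2\sigma_0^2(z)+\sum_jw_{2j}(z)B_1(X_j)^2,\\ R(z)&=\sum_jw_{2j}(z)\{L_j^2+2B_1(X_j)L_j-2B_1(X_j)\sigma_j\epsilon_j-2\sigma_j\epsilon_jL_j\}.\end{aligned}$$

The sum in $B_2(z)$ is $O(\lambda^2)$. At $z=x$ it is $O(r^2)$, since only inner points contribute.

By Lemma A.1(ii), $\sum_jw_{kj}(z)^2\le Cr^2$. Expanding the fourth power gives $\|L_j\|_4\le Cr$. The first three sums in $R(z)$ therefore have $L^2$ norms $O(r^2)$, $O(\lambda r)$, and $O(\lambda r)$.

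The last sum has the form $\sum_{j,l}a_{jl}\epsilon_j\epsilon_l$, with $|a_{jl}|\le Cw_{2j}(z)w_{1l}(X_j)$. Its diagonal part has norm at most $C\sum_j|a_{jj}|\le Cr^2$. Its off-diagonal part has second moment at most $2\sum_{j,l}a_{jl}^2\le Cr^4$. Thus $\|R(z)\|_2\le C\lambda r=C(\lambda/n)^{1/2}$.

Finally, (A.1) follows from the two expansions and $|\hat\sigma-\sigma_0|\le|\hat\sigma^2-\sigma_0^2|/\sigma_0$. □

**LEMMA A.3.** *With $c=\lambda_1/\lambda_2$, the vector*

$$Z_n=\sqrt{n\lambda_1}\left(\hat m_{\lambda_1}(x)-m_0(x)-\lambda_1^2\mathcal Bm_0,\ \ \hat\sigma_{\lambda_2}(x)-\sigma_0(x)-\frac{\lambda_2^2\mathcal B\sigma_0^2}{2\sigma_0(x)}\right)$$

*converges in law to $(Z_1,Z_2)\sim N(0,\Sigma)$, where*

$$\Sigma=\frac{\sigma_0^2(x)}{f(x)}\begin{pmatrix}\nu_0& c\,\nu(c)E\epsilon^3/2\\ c\,\nu(c)E\epsilon^3/2& c\nu_0(E\epsilon^4-1)/4\end{pmatrix}.$$

*The same holds if the errors are drawn from laws $F_n$ with mean zero and variance one that converge to $F$ weakly and in fourth moment.*

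**Proof.** Lemma A.2 and the identity $2\sigma_0(\hat\sigma-\sigma_0)=\hat\sigma^2-\sigma_0^2-(\hat\sigma-\sigma_0)^2$ give

$$Z_n=\sqrt{n\lambda_1}\sum_j\left(w_{1j}(x)\sigma_j\epsilon_j,\ \frac{w_{2j}(x)\sigma_j^2(\epsilon_j^2-1)}{2\sigma_0(x)}\right)+o_p(1).$$

By Lemma A.1(i), the weights at $x$ satisfy

$$n\lambda_1\sum_j\left(w_{1j}^2,\ w_{1j}w_{2j},\ w_{2j}^2\right)\to\frac{(\nu_0,\ c\,\nu(c),\ c\nu_0)}{f(x)}.$$

Since $\sigma_0$ is continuous, the covariance of the leading term tends to $\Sigma$. The coefficients of $\epsilon_j$ and $\epsilon_j^2-1$ are uniformly $O(r)$ and have bounded sums of squares. The Lindeberg condition therefore follows from uniform integrability of $\epsilon^4$, which holds in both cases. □

We now turn to the residuals, taking $(\lambda_1,\lambda_2)=(b_1,b_2)$. Put $b=n^{-\beta}$ and $\rho=(b/n)^{1/3}$. Since $1/5<\beta<1/3$,

$$(nb)^{-1}\le b^2\le\rho,\qquad (nb)^{-2}\le\rho^3,\qquad\eta_n=o(\rho),\qquad\rho=o(n^{-2/5}). \tag{A.2}$$

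We have $\hat\epsilon_i=(\epsilon_i-u_i)/\sqrt{1+v_i}$, where

$$u_i=\frac{\hat m_{b_1}(X_i)-m_0(X_i)}{\sigma_i},\qquad v_i=\frac{\hat\sigma_{b_2}^2(X_i)}{\sigma_i^2}-1.$$

Dropping $R$ and the $i$th summands from Lemma A.2 gives approximations that do not involve $\epsilon_i$:

$$U_i=\frac{B_1(X_i)+\sum_{j\ne i}w_{1j}(X_i)\sigma_j\epsilon_j}{\sigma_i},\qquad V_i=\frac{B_2(X_i)+\sum_{j\ne i}w_{2j}(X_i)\sigma_j^2(\epsilon_j^2-1)}{\sigma_i^2}.$$

Let $p_{ij}=p_{ji}=(nb)^{-1}\mathbf 1\{|X_i-X_j|\le\max(b_1,b_2)\}$. By Lemma A.1(ii), the coefficients of $\epsilon_j$ in $U_i$ and of $\epsilon_j^2-1$ in $V_i$ lie in $[0,Cp_{ij}]$, and

$$\sum_jp_{ij}\le C,\qquad\sum_jp_{ij}^2\le \frac C{nb}\le Cb^2. \tag{A.3}$$

With $d_i=|u_i-U_i|+|v_i-V_i|$, Lemma A.2 and (A.2) yield

$$E(U_i^2+V_i^2)\le Cb^2,\qquad Ed_i^2\le C\rho^3. \tag{A.4}$$

Moreover,

$$\frac1N\sum_{i\in I}U_i=O_p(\rho),\qquad\frac1N\sum_{i\in I}V_i=O_p(\rho), \tag{A.5}$$

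and likewise for averages over all $n$ indices. Indeed, the variances are $O(1/n)$ because $\sum_ip_{ij}\le C$. The means are $O(b^2+\eta_n)$, because inner points have bias of this order and the remaining fraction $O(b)$ of the points have bias $O(b)$.

Let $[a]$ denote the point of $[-1/2,1/2]$ nearest to $a$, and define

$$t_i(s)=[U_i]+s\sqrt{1+[V_i]},$$

$$\xi_i(s)=\mathbf 1\{\epsilon_i\le t_i(s)\}-F(t_i(s))-\mathbf 1(\epsilon_i\le s)+F(s).$$

The next lemma is the main step.

**LEMMA A.4.** *Uniformly for $s$ in a bounded set,*

$$E\Big\{\sum_{i\in I}\xi_i(s)\Big\}^2\le Cnb.$$

**Proof.** Suppress $s$, and let $E_i$ denote integration over $\epsilon_i$ alone. Since $t_i$ does not involve $\epsilon_i$, we have $E_i\xi_i=0$ and

$$E\xi_i^2\le E|F(t_i)-F(s)|\le CE(|U_i|+|V_i|)\le Cb.$$

Fix $i\ne j$ and write $p=p_{ij}$. Define $t_{ij}$ and $\xi_{ij}$ like $t_i$ and $\xi_i$, but with the $j$th summands of $U_i$ and $V_i$ deleted. Then $t_{ij}$ involves neither $\epsilon_i$ nor $\epsilon_j$, and

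$$|t_i|+|t_{ij}|\le C,\qquad|t_i-t_{ij}|\le Cp(1+\epsilon_j^2). \tag{A.6}$$

Since $\xi_{ij}$ does not involve $\epsilon_j$ and $E_j\xi_j=E_j\xi_{ji}=0$, we have $E\xi_{ij}\xi_j=E\xi_{ij}\xi_{ji}=0$. By symmetry, $E\xi_i\xi_{ji}=0$. Therefore

$$E\xi_i\xi_j=E(\xi_i-\xi_{ij})(\xi_j-\xi_{ji}). \tag{A.7}$$

Let $A_{ij}=|\mathbf 1(\epsilon_i\le t_i)-\mathbf 1(\epsilon_i\le t_{ij})|$, which records whether the deletion flips the $i$th indicator. Because $f_\epsilon$ is bounded, (A.6) gives

$$|\xi_i-\xi_{ij}|\le A_{ij}+Cp(1+\epsilon_j^2),\qquad EA_{ij}=E|F(t_i)-F(t_{ij})|\le Cp.$$

If $A_{ij}=1$, then $\epsilon_i$ lies between $t_i$ and $t_{ij}$, so $|\epsilon_i|\le C$. If both indicators flip, both errors are thus bounded, and (A.6) forces

$$|\epsilon_i-t_{ij}|\le Cp\quad\text{and}\quad|\epsilon_j-t_{ji}|\le Cp.$$

The variables $\epsilon_i$, $\epsilon_j$, and $(t_{ij},t_{ji})$ are independent, so $EA_{ij}A_{ji}\le Cp^2$. Multiply out (A.7), using $A_{ij}(1+\epsilon_i^2)\le CA_{ij}$ and its counterpart for $A_{ji}$ in the cross terms:

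$$|E\xi_i\xi_j|\le EA_{ij}A_{ji}+Cp\,(EA_{ij}+EA_{ji})+Cp^2E(1+\epsilon_i^2)(1+\epsilon_j^2)\le Cp^2.$$

By (A.3), the sum over all $i$ and $j$ is at most $Cnb+Cnb^2$. □

**LEMMA A.5.** *We have $n^{-1}\sum_i(\hat\epsilon_i-\epsilon_i)^4=o_p(1)$ and, for $k=1,2$, $n^{-1}\sum_i\hat\epsilon_i^k=E\epsilon^k+O_p(\rho)$.*

**Proof.** We first keep the denominators away from zero. Recall that $EU_i$ and $EV_i$ are $O(b)$. Markov's inequality, applied to $d_i^2$ and $(U_i-EU_i)^4$, gives

$$P(d_i>1/4)+P(|U_i|>1/2)\le C\rho^3=o(1/n).$$

For $a\ge0$, the inequality $e^{-y}\le1-y+y^2/2$ on $y\ge0$ gives $Ee^{-a(\epsilon^2-1)}\le e^{a^2E\epsilon^4/2}$. Hence $Ee^{-(V_i-EV_i)/b}\le C$ by (A.3), and $P(V_i<-1/2)\le Ce^{-1/(4b)}$. With probability tending to one, all the points $(u_i,v_i)$ and $(U_i,V_i)$ therefore lie in $H=[-1,1]\times[-3/4,\infty)$.

On this event,

$$|\hat\epsilon_i-\epsilon_i|\le C(1+|\epsilon_i|)\min(1,|u_i|+|v_i|).$$

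For any $M\ge1$, the fourth moment of the right side is at most $CE\{\epsilon^4\mathbf 1(|\epsilon|>M)\}+CM^4b^2$ by (A.4). This proves the first claim.

On $H$, the first and second derivatives of $(u,v)\mapsto(\epsilon_i-u)^k(1+v)^{-k/2}$ are bounded by $C(1+\epsilon_i^2)$. Moving from $(u_i,v_i)$ to $(U_i,V_i)$ and expanding at the origin gives

$$\left|\hat\epsilon_i^k-\epsilon_i^k+k\epsilon_i^{k-1}U_i+\tfrac k2\epsilon_i^kV_i\right|\le C(1+\epsilon_i^2)(U_i^2+V_i^2+d_i).$$

By independence, the Cauchy–Schwarz inequality, and (A.4), the right side has mean $O(b^2+\rho^{3/2})=O(\rho)$.

Each linear term has the form $g(\epsilon_i)W_i$, where $W_i$ is $U_i$ or $V_i$ and $Eg(\epsilon)^2<\infty$. By (A.5), centering $g$ changes the average of these terms by $O_p(\rho)$. Once $g$ is centered, each term has mean zero and second moment at most $Cb^2$. For $i\neq j$, only the $j$th summand of $W_i$ and the $i$th summand of $W_j$ contribute to the covariance, as in (A.7), so it is $O(p_{ij}^2)$. The centered average thus has second moment $O(b^2/n)$. Since $n^{-1}\sum_i\epsilon_i^k=E\epsilon^k+O_p(n^{-1/2})$, the second claim follows. □

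### B. Proofs of Main Results

The following proposition establishes (3).

**PROPOSITION B.1.** $\sup_{\tau\in\mathcal T}|\hat Q(\tau)-Q(\tau)|=O_p(\rho)$.

**Proof.** Inside the open interval of Assumption 3.4, choose compact intervals $J=[s_0,s_1]$ and $J'$ such that $[Q(\underline\tau),Q(\bar\tau)]\subset\operatorname{int}J$ and $J\subset\operatorname{int}J'$.

*Step 1: a grid.* Let $G=J'\cap\rho\mathbf Z$, which has $O(1/\rho)$ points, and let $\tilde F(s)=N^{-1}\sum_{i\in I}\mathbf 1\{\epsilon_i\le t_i(s)\}$. Then

$$\tilde F(s)-F(s)=\frac1N\sum_{i\in I}\xi_i(s)+\frac1N\sum_{i\in I}\{\mathbf 1(\epsilon_i\le s)-F(s)\}+\frac1N\sum_{i\in I}\{F(t_i(s))-F(s)\}.$$

By Lemma A.4, the maximum over $G$ of the squared first term has mean at most $C\rho^{-1}b/n=C\rho^2$. By Hoeffding's inequality and a union bound, the second term is $O_p(\eta_n)$ uniformly on $G$. For the third term, we have on $J'$

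$$|F(t_i(s))-F(s)-f_\epsilon(s)(U_i+sV_i/2)|\le C(U_i^2+V_i^2).$$

This is Taylor's formula when $(U_i,V_i)$ lies in a small fixed neighborhood of the origin. Outside that neighborhood, it follows from the boundedness of $F$ and $f_\epsilon$. By (A.4) and (A.5), the third term is uniformly $O_p(\rho)$. Hence $\max_G|\tilde F-F|=O_p(\rho)$.

*Step 2: monotonicity.* Call $i$ *good* if $|U_i|+|V_i|\le1/2$ and $d_i\le\rho$. By (A.4) and Markov's inequality, an index fails to be good with probability at most $Cb^2+C\rho$. The fraction $\omega_n$ of such indices in $I$ is therefore $O_p(\rho)$.

For good $i$ and $s\in J$, the inequality $\hat\epsilon_i\le s$ is equivalent to $\epsilon_i\le u_i+s\sqrt{1+v_i}$. This threshold is within $C\rho$ of $t_i(s)$, and $t_i(\cdot)$ has slope at least $2^{-1/2}$. For a large fixed integer $M$, the threshold thus lies between $t_i(s_-)$ and $t_i(s_+)$, where $s_\pm=\rho(\lfloor s/\rho\rfloor\pm M)\in G$. Consequently,

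$$\tilde F(s_-)-\omega_n\le\hat F(s)\le\tilde F(s_+)+\omega_n.$$

Since $F$ is Lipschitz, Step 1 gives $\Delta:=\sup_J|\hat F-F|=O_p(\rho)$.

*Step 3: inversion.* By the definition of $\hat Q$,

$$|\hat F(\hat Q(\tau))-\tau|\le|\hat F(Q(\tau))-\tau|\le\Delta.$$

With probability tending to one, $\hat F(s_0)<\underline\tau-\Delta$ and $\hat F(s_1)>\bar\tau+\Delta$. On that event, monotonicity places $\hat Q(\tau)$ in $J$ for every $\tau\in\mathcal T$. Then $|F(\hat Q(\tau))-\tau|\le2\Delta$, so $|\hat Q(\tau)-Q(\tau)|\le2\Delta/\min_Jf_\epsilon$. □

**Proof of Theorem 3.1.** Let $Z_n=(Z_{n1},Z_{n2})$ be the vector in Lemma A.3 for the pair $(h_1,h_2)$. The process in the theorem equals

$$Z_{n1}+Q(\tau)Z_{n2}+\sqrt{nh_1}\,\hat\sigma_{h_2}(x)\{\hat Q(\tau)-Q(\tau)\}.$$

By (A.1), (A.2), and Proposition B.1, the last term is uniformly $O_p(n^{2/5}\rho)=o_p(1)$. The map $(z_1,z_2)\mapsto z_1+Q(\cdot)z_2$ is continuous from $\mathbf R^2$ to $\ell^\infty(\mathcal T)$. The process therefore converges weakly to $Z_1+Q(\cdot)Z_2$, whose covariance is (5). □

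**Proof of Theorem 4.1.** The preceding proof also applies under Assumption 4.1, and now $\sqrt{nh_1}\,h_k^2\to0$. Thus $T_n$ converges in law to

$$T=\sup_{\tau\in\mathcal T}|Z_1+Q(\tau)Z_2|=\max_{\tau\in\{\underline\tau,\bar\tau\}}|Z_1+Q(\tau)Z_2|.$$

The Cauchy–Schwarz inequality gives $c\,\nu(c)^2\le\nu_0^2$ and $(E\epsilon^3)^2<E\epsilon^4-1$, the latter strictly because $\epsilon$ has a density. Hence $\Sigma$ is nonsingular and $T$ has no atoms. Convergence to a continuous distribution function is uniform, so it suffices to show that the conditional law of $T_n^*$ converges in probability to that of $T$.

*Step 1: a sample from model (1).* Write $\epsilon_j^*=\bar\epsilon+\hat s\,e_j$, where $\bar\epsilon$ and $\hat s$ are the mean and standard deviation of the resampling law. Lemma A.5 gives $\bar\epsilon=O_p(\rho)$ and $\hat s=1+O_p(\rho)$. Together with the strong law and Minkowski's inequality, it also shows that the conditional law of $e_j$ converges to $F$ weakly and in fourth moment, in probability.

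Apply (4) with bandwidths $(h_1^*,h_2^*)$ to $Y_j^\circ=m_0(X_j)+\sigma_je_j$, obtaining $\hat m^\circ$ and $\hat\sigma^\circ$. Every subsequence has a further subsequence along which the above convergence of the law of $e_j$ holds almost surely. Lemma A.3 applies along it, with $h_1^*/h_2^*=c$ and negligible bias. Therefore, conditionally on the data and in probability,

$$\sqrt{nh_1^*}\,\big(\hat m^\circ(x)-m_0(x),\ \hat\sigma^\circ(x)-\sigma_0(x)\big)\xrightarrow{L}N(0,\Sigma). \tag{B.1}$$

*Step 2: comparison.* Let

$$y_j=Y_j^*-Y_j^\circ=\{\hat m_{h_1}(X_j)-m_0(X_j)\}+\{\hat\sigma_{h_2}(X_j)-\sigma_j\}\epsilon_j^*+\sigma_j\{\bar\epsilon+(\hat s-1)e_j\}.$$

In (4), $\hat m(x)$ is linear in the responses, and $\hat\sigma(x)$ is the Euclidean norm of a linear function of them. The triangle and Jensen inequalities therefore give

$$|\hat m^*(x)-\hat m^\circ(x)|^2+|\hat\sigma^*(x)-\hat\sigma^\circ(x)|^2\le\sum_j\pi_jy_j^2,$$

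where, with the weights for $(h_1^*,h_2^*)$,

$$\pi_j=w_{1j}(x)+2w_{2j}(x)+2\sum_lw_{2l}(x)w_{1j}(X_l).$$

The $\pi_j$ are nonrandom, sum to five, and vanish unless $|X_j-x|\le h_1^*+h_2^*$. Such points are inner, so (A.1) for the pair $(h_1,h_2)$ yields

$$E^*\sum_j\pi_jy_j^2=O_p\big((nh_1)^{-1}+\rho^2\big)=o_p\big((nh_1^*)^{-1}\big).$$

We may thus replace $(\hat m^\circ,\hat\sigma^\circ)$ in (B.1) by $(\hat m^*,\hat\sigma^*)$. By (A.1) and $h_1^*/h_1\to0$, we may also replace $(m_0,\sigma_0)$ by $(\hat m_{h_1},\hat\sigma_{h_2})$. Finally, $\hat Q\to Q$ uniformly in probability by Proposition B.1. The continuous mapping theorem gives the required conditional convergence of $T_n^*$ to $T$. □
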